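# Densest Subgraph Lower Bounds for Two Classes of MapReduce Algorithms with Combine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahmani, Goel and Munagala approximate the densest subgraph within $1+\epsilon$ in $O(\log n/\epsilon^2)$ MapReduce phases. Their model includes a Combine operation, which aggregates data from all keys in one phase and so defeats the usual lower bound arguments. We prove two lower bounds that allow arbitrary commutative and associative Combine operations, returning $n^{1-\delta}$ bits in total for any fixed $\delta>0$.

First, an algorithm that shuffles data only along edges needs $\Omega(\log n/\epsilon)$ phases for $n^{-\delta/4}\le\epsilon\le 1/100$, even to estimate the optimal density. This is tight when message sizes are unrestricted. Second, suppose an algorithm uses arbitrary keys, but has key complexity at most $s$ regardless of its coins and of what Combine returns. Then it needs $\Omega(\sqrt{\log n}/\log s)$ phases to find any constant factor approximation, already on graphs of constant degree. The densest subgraph algorithms of Bahmani et al. belong to both classes. Neither bound relies on a conjecture, and both extend to directed graphs.

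## 1 Introduction

The primal-dual algorithm of Bahmani, Goel and Munagala [3] finds a nearly densest subgraph in few MapReduce phases, and each key handles data proportional to the maximum degree. In this paper, we ask how far its number of phases can be reduced.

The difficulty lies in the model of [3,10]. Besides shuffles, it provides a Combine operation that computes a global sum, maximum, or other commutative and associative aggregate in one phase. Pregel [14] offers the same feature. With Combine, every key can depend on the whole input after one phase, so locality arguments do not apply directly. Parity also takes one phase, so neither do arguments based on polynomial degree. We give two ways of proving lower bounds in the presence of this operation.

### 1.1 Problem Formulations and Results

The input is a graph whose vertices have names in $[n]$. The density of a vertex set $S$ is $|E(S)|/|S|$, and $D^*$ denotes the maximum density. An algorithm *finds* a $C$-approximation if it outputs a set of density at least $D^*/C$. It *estimates* $D^*$ within $C$ if it outputs a number in $[D^*/C,D^*]$. Algorithms may be randomized, and must succeed with probability $2/3$.

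The *key complexity* is the largest number of pairs that a key receives or emits in a phase. The *Combine size* $B$ is the total number of bits returned by all Combine operations. Appendix A gives the details. We study two classes of algorithms.

- An algorithm is *edge-routed* if its keys are the vertices, and each vertex sends pairs only to itself and its neighbors.
- An algorithm with arbitrary keys has *robust key complexity* $s$ for degree $d$ if its key complexity is at most $s$ on every graph of maximum degree at most $d$, for every choice of coins, and whatever values are announced as the Combine results.

The densest subgraph algorithms of [3,4] are in both classes. The second class also allows sorting networks and pointer jumping along paths. It excludes hashing schemes whose load bounds hold only with high probability.

**Our Results.** Fix $\delta\in(0,1)$ and let $B\le n^{1-\delta}$. We place no limit on computation or on the total shuffle size.

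- **Edge-routed algorithms:** For $n^{-\delta/4}\le\epsilon\le1/100$, estimating $D^*$ within $1+\epsilon$ takes $\Omega(\log n/\epsilon)$ phases on graphs of maximum degree 3. For $4\le C\le n$, estimating it within $C$ takes $\Omega(\log n/\log C)$ phases. Both bounds are tight, the first using messages of unrestricted size (Section 2). Thus, within this class, the phase count of [3] is optimal in $n$ and can be improved by at most a factor $O(1/\epsilon)$.
- **Arbitrary keys:** For every constant $C$ there is a constant $d$ such that finding a $C$-approximation with robust key complexity $s$ for degree $d$ takes $\Omega(\sqrt{\log n}/\log s)$ phases (Section 3). At the key complexity $s=O(d)$ of [3], this is $\Omega(\sqrt{\log n})$.
- **Directed graphs:** The bounds $\Omega(\log n/\epsilon)$ and $\Omega(\sqrt{\log n}/\log s)$ hold for directed densest subgraph under the same conditions (Appendix C).

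The limit on $B$ is nearly the weakest possible, since a Combine of $O(dn\log n)$ bits collects the whole graph. The results also separate the two problems studied in [3]. For constant $d$ and $\epsilon$, fractional matching has an edge-routed $(1+\epsilon)$-approximation with a constant number of phases [11].

For arbitrary keys, we do not close the gap between $\sqrt{\log n}$ and $\log n$, and we do not know whether robustness can be dropped.

### 1.2 Technique: Signed Sums and Decoys

For edge-routed algorithms, we show that a graph of large girth contributes to each Combine exactly what a signed sum of trees would contribute. Each of these trees can hide in a random forest, and we would like to conclude that their signed sum can hide as well. There are two obstacles: Combine need not permit subtraction, and later Combines depend on earlier ones. We handle both by resampling two halves of the forest alternately, while keeping every Combine result fixed.

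With arbitrary keys, pointer jumping reaches distance $\log n$ in $O(\log\log n)$ phases, so girth alone is not enough. We instead hide an expander among decoy trees. Recognizing a decoy requires finding a path of length $\Theta(\log n)$ in it. We cut off subtrees at random depths so that finding such a path takes $2^{\Omega(\sqrt{\log n})}$ probes. For fixed Combine results, the algorithm then succeeds with a probability so small that we can take a union bound over all possible results.

### 1.3 Related Work

Roughgarden, Vassilvitskii and Wang [21] prove lower bounds of the form $\Omega(\log_s n)$ through polynomial degree, and Charikar, Ma and Tan [6] obtain related bounds from query complexity. Neither model has Combine. Lemma 4 adapts the degree bound of [21], together with the conversion of polynomials to decision trees in [16,20], to graphs of bounded degree.

In the LOCAL model, Su and Vu [22] detect dense subgraphs in $O(\log n/\epsilon)$ rounds and prove a lower bound of $\Omega(1/\epsilon)$. Comparing trees with graphs of large girth is a standard method there [12]. The contribution of Section 2 is that this comparison survives Combine. Its alternating argument is modeled on the gap-$\ell_\infty$ bound of Bar-Yossef et al. [5]. We know of no earlier phase lower bound for densest subgraph that allows Combine.

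On the algorithmic side, Nguyen and Ene [19] reduce the number of iterations to $O(\log n/\epsilon)$ using area convexity. With polynomial memory per machine, a $(1+\epsilon)$-approximation takes $\tilde O(\sqrt{\log n})$ rounds [8], and a $(6+\epsilon)$-approximation takes $\tilde O(\log^{1/4}n)$ rounds [17]. Section 3 shows that the latter cannot be matched with polylogarithmic robust key complexity.

Aldous and Vazirani [1] study the search for deep nodes in a tree. The idea of hiding a graph behind pendant trees of many heights appears in work of Gilyén, Hastings and Vazirani [9]. For the dual problem of orienting edges, Mitrović, Rubinfeld and Singhal [18] prove a polynomial probe lower bound on graphs of polynomially large degree.

**Roadmap.** Section 2 treats edge-routed algorithms, and Section 3 treats arbitrary keys. Appendix A defines the model, Appendix B states the known results we use, and Appendix C covers directed graphs.

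## 2 Edge-Routed Algorithms

Consider an edge-routed algorithm with $t\ge1$ phases and Combine size $B$, and fix its coins. Let $H$ be a graph with no isolated vertices and with girth greater than $4t+1$. Let $M=|V(H)|+|E(H)|$. We will show that the algorithm cannot detect a copy of $H$ placed next to a random forest.

### 2.1 A Signed Sum of Trees

For a vertex $v$ of $H$, let $F_v$ be the set of edges induced by the ball of radius $t$ around $v$. For an edge $e=uv$, let $F_e=F_u\cap F_v$. We call these $M$ edge sets *pieces*, and regard pieces with different indices as different. Each piece is acyclic.

**Lemma 1.** *For every vertex $c$ and every nonempty $S\subseteq F_c$,*
$$\#\{v:F_v\cap F_c=S\}=\#\{e:F_e\cap F_c=S\}+\mathbf 1[S=F_c].$$

**Proof.** The set $W=\{v:S\subseteq F_v\}$ is the intersection of the balls of radius $t$ around the endpoints of edges in $S$. These balls are connected and contain $c$. They lie in the ball of radius $2t$ around $c$, which induces a tree. Hence $W$ induces a nonempty subtree.

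The edges $e$ with $S\subseteq F_e$ are exactly the edges of this subtree, so there are $|W|-1$ of them. Let $a(S)$ be the difference between the two sides of the claimed identity. We have shown that $\sum_{S\subseteq S'\subseteq F_c}a(S')=0$ for every nonempty $S$. Downward induction on $S$ gives $a(S)=0$. ∎

The *transcript* of a run is the tuple of its $t$ Combine results. Transcripts lie in a commutative monoid with at most $2^B$ elements, which we write additively. For an element $\pi$ of this monoid, let $\Phi_\pi(G)$ be the tuple of Combine results obtained on $G$ when the keys are told the entries of $\pi$ instead of the true results. Three facts follow.

1. The transcript of $G$ is $\pi$ if and only if $\Phi_\pi(G)=\pi$. This holds by induction on the phases.
2. The map $\Phi_\pi$ is additive over vertex-disjoint graphs.
3. For any naming of the vertices of $H$,
$$\Phi_\pi(H)+\sum_e\Phi_\pi(F_e)=\sum_v\Phi_\pi(F_v).\tag{1}$$

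To see (1), consider a subgraph $F\subseteq H$. The contribution of a vertex $c$ to $\Phi_\pi(F)$ depends only on $F\cap F_c$, and is zero if this set is empty. By Lemma 1, $c$ contributes the same terms to both sides.

### 2.2 The Hard Distribution

Assume $n\ge6M$. Reserve disjoint sets of names for $2N+1$ copies of $H$, where $N\ge n/(4M)$. In each copy $j$, independently keep a random subgraph $P_j$. It is empty with probability $1/2$, and equals each piece with probability $1/(2M)$.

Independently choose a uniform split $\sigma=(A,J,A')$ of the copies into a set $A$ of size $N$, a single copy $J$, and a set $A'$ of size $N$. Let $\alpha$ and $\beta$ be the graphs kept in $A$ and $A'$. We write $\mu$ for the distribution of either one. Let $G(\alpha,P,\beta)$ be their union with a graph $P$ placed in copy $J$.

For fixed $\sigma$ and $\pi$, and for $P$ either a piece or empty, define
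$$a_P(u)=\mu\{\alpha:\Phi_\pi(\alpha)+\Phi_\pi(P)=u\},\qquad b(u)=\mu\{\beta:u+\Phi_\pi(\beta)=\pi\},$$
$$\Delta_P(\sigma,\pi)=\sum_u|a_P(u)-a_\emptyset(u)|\,b(u).$$
Define $\Delta'_P$ in the same way, with $\alpha$ and $\beta$ exchanged.

**Lemma 2.** $\mathbb E_\sigma\sum_\pi\sum_P\Delta_P(\sigma,\pi)\le4M\sqrt{B/N}$. *The same bound holds for $\Delta'_P$.*

**Proof.** Let $\Pi$ be the transcript of $G(\alpha,P_J,\beta)$, and let $U=\Phi_\Pi(\alpha)+\Phi_\Pi(P_J)$. Given $A'$, the pair $(\Pi,U)$ does not depend on which of the other $N+1$ copies is $J$. It has at most $2B$ bits, and the $P_j$ are independent. Therefore
$$I(\Pi,U\,;P_J\mid\sigma)\le 2B/(N+1).$$

Let $Q$ be the law of $(\Pi,U)$ given $\sigma$, and let $Q_P$ be its law given also $P_J=P$. By Facts 1 and 2, $Q_P(\pi,u)=a_P(u)b(u)$. Put $\eta_P=\mathbb E_\sigma\|Q_P-Q\|_1$. The inequalities of Pinsker and Jensen give
$$\frac12\eta_\emptyset+\frac1{2M}\sum_P\eta_P\le2\sqrt{B/N},$$
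where the sum is over the $M$ pieces. The lemma follows, since $\mathbb E_\sigma\sum_\pi\Delta_P=\mathbb E_\sigma\|Q_P-Q_\emptyset\|_1\le\eta_P+\eta_\emptyset$. ∎

### 2.3 Transport Step: Inserting the Dense Component

**Technical Hurdle.** Lemma 2 hides one piece at a time. In (1), all the pieces occupy the same copy, and some lie on the wrong side of the equation. We will pass them through copy $J$ one by one, so that the current graph is always a forest covered by Lemma 2.

**Lemma 3.** *Fix $\sigma$ and $\pi$. Let $p_H$ and $p_\emptyset$ be the probabilities that $G(\alpha,H,\beta)$ and $G(\alpha,\emptyset,\beta)$ have transcript $\pi$. Then*
$$p_H\ge p_\emptyset-\sum_P(\Delta_P+\Delta'_P).$$

**Proof.** Write $\Phi=\Phi_\pi$. An *$\alpha$-move from $P$ to $P'$* is the following operation. Let $u=\Phi(\alpha)+\Phi(P)$. With probability $\min\{1,a_{P'}(u)/a_P(u)\}$, replace $\alpha$ by a sample $\alpha'$ from $\mu$ conditioned on $\Phi(\alpha')+\Phi(P')=u$. Otherwise, fail. Define $\beta$-moves symmetrically.

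Call a sub-probability law of $(\alpha,\beta)$ *dominated* if it is pointwise at most $\mu\times\mu$. Moves preserve domination, because the mass arriving at $(\alpha',\beta)$ is at most
$$\mu(\beta)\,a_P(u)\cdot\min\Big\{1,\frac{a_{P'}(u)}{a_P(u)}\Big\}\cdot\frac{\mu(\alpha')}{a_{P'}(u)}\le\mu(\alpha')\mu(\beta).$$
Suppose a dominated law is supported on pairs with $\Phi(\alpha)+\Phi(P)+\Phi(\beta)=\pi$. Then the mass that fails is at most $\sum_u|a_P(u)-a_{P'}(u)|\,b(u)$. The remaining mass satisfies the same equation with $P'$ in place of $P$.

Draw $(\alpha_0,\beta_0)$ from $\mu\times\mu$, and continue only if $\Phi(\alpha_0)+\Phi(\beta_0)=\pi$. This has probability $p_\emptyset$.

*Step 1: Vertices.* For each vertex $v$, make an $\alpha$-move from $\emptyset$ to $F_v$, and then a $\beta$-move from $F_v$ to $\emptyset$. The resulting graph $\alpha_1$ satisfies $\Phi(\alpha_0)=\Phi(\alpha_1)+\sum_v\Phi(F_v)$.

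*Step 2: Edges.* For each edge $e$, make a $\beta$-move from $\emptyset$ to $F_e$, and then an $\alpha$-move from $F_e$ to $\emptyset$. The resulting graph $\alpha_2$ satisfies $\Phi(\alpha_2)=\Phi(\alpha_1)+\sum_e\Phi(F_e)$.

The process completes with probability at least $p_\emptyset-\sum_P(\Delta_P+\Delta'_P)$. When it does, (1) gives $\Phi(\alpha_2)+\Phi(H)=\Phi(\alpha_0)$, with no cancellation needed. Hence $G(\alpha_2,H,\beta_0)$ has transcript $\pi$.

Finally, the $\alpha$-moves never inspect $\beta$. Omitting the $\beta$-moves therefore leaves $\alpha_2$ unchanged and can only remove failures. So the law of $(\alpha_2,\beta_0)$ on completed runs is dominated, and its total mass is at most $p_H$. ∎

Now sum Lemma 3 over the transcripts on which the algorithm answers "forest", and average over $\sigma$ and the coins. By Lemma 2, inserting $H$ lowers the probability of this answer by at most $8M\sqrt{B/N}$. A correct algorithm must lower it by at least $1/3$. This proves the following theorem.

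**Theorem 1.** *Let $H$ have no isolated vertices and girth greater than $4t+1$, and let $n\ge6M$. Suppose an edge-routed algorithm with $t$ phases distinguishes disjoint unions of acyclic subgraphs of $H$ from such unions together with a disjoint copy of $H$. Then $B\ge n/(2304M^3)$.*

### 2.4 Number of MapReduce Phases

**Theorem 2.** *Fix $\delta\in(0,1)$. An edge-routed algorithm with Combine size at most $n^{1-\delta}$ that finds an approximate densest subgraph, or estimates $D^*$, needs:*

1. *$\Omega(\log n/\epsilon)$ phases for factor $1+\epsilon$, where $n^{-\delta/4}\le\epsilon\le1/100$, even on graphs of maximum degree 3;*
2. *$\Omega(\log n/\log C)$ phases for factor $C$, where $4\le C\le n$.*

**Proof.** The density of an output set can be computed with two more phases and $O(\log n)$ more bits, so it suffices to consider estimation. Forests have $D^*<1$. Suppose $H$ has girth greater than $4t+1$, and its density is at least the approximation factor. Then Theorem 1 forces $M=\Omega(n^{\delta/3})$.

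For the first part, let $\ell=\lfloor1/(6\epsilon)\rfloor$ and $g=\max\{3,\lceil(4t+2)/\ell\rceil\}$. Take a cubic graph of girth at least $g$ from (B1), and replace each edge by a path of $\ell$ edges. The resulting graph $H$ has girth at least $4t+2$ and density $3\ell/(3\ell-1)>1+\epsilon$. Also $M\le12\ell\cdot3^g\le2n^{\delta/4}3^g$. Hence $g=\Omega(\log n)$, and so $t=\Omega(\ell\log n)$.

For the second part, take a $k$-regular graph of girth at least $4t+2$ from (B1), with $k=2\lceil C\rceil$. Its density is at least $C$, and $M\le4k^{4t+3}$. ∎

Both bounds are attained by edge-routed algorithms. Some subgraph of diameter $O(\log n/\epsilon)$ is a $(1+\epsilon)$-approximation [22, Lemma 2.1]. Each vertex can therefore collect its ball of this radius and solve the problem there, after which one Combine selects the best answer. For factor $C\ge4$, the peeling algorithm of [4] takes $O(\log n/\log C)$ phases.

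## 3 Algorithms with Arbitrary Keys

We now consider an algorithm with $t$ phases and robust key complexity $s\ge2$ for degree $d$. Until Section 3.5, we fix its coins and the announced Combine results. The output set is then a function on $\mathcal G$, the set of graphs on $[n]$ with maximum degree at most $d$.

### 3.1 From Phases to Probes

A *probe* to a name returns the set of its neighbors.

**Lemma 4.** *(a) If two graphs in $\mathcal G$ differ in $r$ edges, their output sets differ in at most $2r(2s)^t$ names.*

*(b) Whether a given name is in the output can be decided with $q=4(d+1)s^{3t}$ adaptive probes.*

**Proof.** The two inputs differ in $2r$ pairs, and each phase multiplies the number of differing pairs by at most $2s$. This gives (a).

For (b), consider multisets of size at most $s$, with multiplicities $m_a$. Every function of such a multiset is a linear combination of the products $\prod_a\binom{m_a}{c_a}$ with $\sum_ac_a\le s$. It is therefore a polynomial of degree at most $s$ in the multiplicities. By induction, the multiplicity of any pair after phase $\tau$ agrees on $\mathcal G$ with a polynomial of degree at most $s^\tau$ in the edge indicators. So the indicator $f$ that our name is output is a multilinear polynomial of degree at most $k=s^t$.

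Let $G$ be the input, and let $Q$ be the set of names probed so far. Substitute the known values of all edge indicators touching $Q$. Discard each monomial whose edges, together with the known edges, violate the degree bound. If the remaining polynomial is constant, we are done. Otherwise choose an inclusion-maximal monomial $A$, and probe its endpoints $V(A)$ and all their neighbors. This step uses at most $2k(d+1)$ probes, and we repeat it until we are done.

To bound the number of steps, let $G^-$ be $G$ without the edges that touch $V(A)$ and avoid $Q$. Each graph $G^-\cup A'$ with $A'\subseteq A$ lies in $\mathcal G$ and agrees with the earlier probes. On this cube, $A$ has a nonzero coefficient by maximality, so $f$ is not constant. Hence some graph $G'$ in the cube has $f(G')\ne f(G)$.

Every edge of $G\triangle G'$ joins two names that are first probed in this step. The differences from distinct steps are thus vertex-disjoint, and any collection of them can be applied to $G$ without leaving $\mathcal G$. After $r$ steps, this defines a Boolean function of $r$ variables, of degree at most $k$, that is sensitive to every variable at the origin. By (B2), $r\le2k^2$. ∎

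### 3.2 Searching a Random Tree

A *fuse* consists of $L$ independent bits, indexed $0,\dots,L-1$, each set with probability $p=1/(2L)$. Its *length* is the least index of a set bit, or $\infty$ if no bit is set. The length is $\infty$ with probability at least $1/2$.

Take a rooted tree of depth $L$, and give each non-root node an independent fuse. A node counts as its own ancestor. A node $y$ is *dead* if some ancestor $x$ has a fuse of length at most $\mathrm{dist}(x,y)$, and is *alive* otherwise. A searcher starts at the root. It may *test* any child of a node known to be alive, and learns whether that child is alive.

**Lemma 5.** *For large $L$, a searcher making at most $r$ tests reaches depth $L$ with probability at most $r\,2^{-\sqrt L/5}$.*

**Proof.** Write $(x,j)$ for bit $j$ of the fuse at $x$. A tested node $y$ has a living parent. So it is dead exactly when one of the bits $(x,\mathrm{dist}(x,y))$ is set, where $x$ ranges over its non-root ancestors. We say the test *reads* these bits, and *exposes* those not read before. A test exposes at most $L$ bits, and their values are independent of the past.

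Let $X_j$ be the expected number of exposed bits with index $j$. Then $X_0\le r$. The sequence $X_j$ is non-increasing, because $(x,j)$ is read before $(x,j+1)$. The probability of testing a node at depth $L$ is at most $X_{L-1}$.

Call a bit *fatal* if it is the only set bit among those exposed by its test. Each exposed bit is fatal with probability at least $p(1-p)^{L-1}\ge p/2$. To a fatal bit $(x,i)$ exposed by testing $y$, associate the path from $x$ to $y$.

We claim that these paths are disjoint. Suppose that the paths of $(x,i)$ and $(x',i')$ meet, and that they end at $y$ and $y'$. Each test exposes at most one fatal bit, so we may assume that $y$ is tested before $y'$. Since the paths meet, both $x$ and $x'$ are ancestors of both $y$ and $y'$. The bit $(x,i)$ is set and the parent of $y'$ is alive, so $y'$ is no deeper than $y$. By symmetry, they have equal depth. But then the test of $y$ already read $(x',i')$, a contradiction.

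The path of a fatal bit with index $i\ge j$ contains $i-j+1$ nodes at distance at least $j$ above its end. Bit $j$ of each of these nodes has been exposed. By disjointness,
$$X_j\ge\frac p2\sum_{i\ge j}(i-j+1)X_i.$$
Let $w=\lceil4\sqrt L\rceil$. For $j+w\le L-1$, monotonicity gives $X_j\ge(pw^2/4)X_{j+w}\ge2X_{j+w}$. Hence $X_{L-1}\le r\,2^{-\lfloor(L-1)/w\rfloor}$, which proves the lemma. ∎

### 3.3 The Hard Distribution

Fix $C\ge1$ and $\delta\in(0,1)$. Choose $d\ge400C^2$ such that $d-1$ is a prime congruent to 1 modulo 4. Set
$$\lambda=\lceil50C^2\rceil,\qquad L=\lfloor(\delta/10)\log_dn\rfloor,\qquad Z=d^{L+1}=\Theta(n^{\delta/10}).$$
We build a random graph on $n$ *slots*, which are arranged as follows.

- The *host* is a $d$-regular graph from (B3) on $\nu$ slots.
- For each host edge $e$ and each endpoint $a$ of $e$, there is a *pendant tree at $a$*. It is a complete $(d-1)$-ary tree of depth $L-1$.
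- There are $\lambda\nu$ *decoys*. Each is a tree of depth $L$ in which the root has $d$ children and the other internal nodes have $d-1$.

Each tree has at most $Z$ slots. We can therefore take $\nu=\Theta(n/Z)$ and leave any remaining slots idle. For large $n$, the host has girth greater than $2L+1$.

Give an independent fuse to each host edge and to each non-root slot of each tree. The roots of the two pendant trees of $e$ share the fuse of $e$. The edges of the graph are determined as follows.

- If the fuse of a host edge $e$ has length $\infty$, then $e$ is present and its pendant trees are unused.
- Otherwise $e$ is absent. In each of its pendant trees, every living slot is joined to its parent. The parent of the root of a pendant tree at $a$ is $a$.
- In each decoy, every living non-root slot is joined to its parent.

Finally, name the slots by a uniformly random bijection with $[n]$. The resulting graph $G$ lies in $\mathcal G$. For a set $S$, let $Y_H$ be the number of its host slots and $Y_D$ the number of its decoy roots. Define
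$$\mathrm{gap}(S)=\frac{Y_H}{\nu}-\frac{Y_D}{\lambda\nu}.$$

**Lemma 6.** *With probability $1-o(1)$, $D^*\ge d/5$. Every set $S$ of density at least $d/(5C)$ has $\mathrm{gap}(S)\ge1/(10C)$.*

**Proof.** The $d\nu/2$ host edges are present independently, each with probability at least $1/2$. This gives the first claim.

Every other edge joins a slot to its parent, so $S$ spans at most $|S|$ such edges. Bounding the host edges by (B4), we get
$$\frac{d|S|}{5C}\le|S|+\sqrt d\,|S|+\frac{dY_H^2}{2\nu}.$$
Since $1+\sqrt d\le d/(10C)$, this gives $Y_H^2\ge\nu|S|/(5C)$. Using $Y_H\le|S|$, we obtain $Y_H\ge\nu/(5C)$. Using $Y_H\le\nu$, we obtain $Y_D\le|S|\le5C\nu\le\lambda\nu/(10C)$. ∎

### 3.4 Coupling Step: Copying a Decoy into the Host

**Lemma 7.** *Suppose membership of each name in $S=S(G)$ is decided with $q=n^{o(1)}$ probes. Then, for large $n$,*
$$\mathbb E[\mathrm{gap}(S)]\le dq\,2^{-\sqrt L/5}+3qZ/\nu.$$

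**Proof.** Independently draw $G$, a uniform decoy, and a uniform host slot $v$. Let $z$ be the name of the decoy's root. We construct a graph $G'$, distributed like $G$ given $v$, in which $v$ has the name $z$. It then suffices to bound the probability that the probe algorithm for $z$ behaves differently on $G$ and $G'$.

*Step 1: Copying.* We define a map $\varphi$ on slots of the decoy from the top down, starting with $\varphi(\text{root})=v$. Let $y$ be a living slot of depth less than $L$. If $\varphi(y)$ is a host slot, its *exits* are its host edges, except for the one by which it was reached. If $\varphi(y)$ is a pendant slot, its exits are its children.

Match these exits with the children of $y$ in a fixed order, and overwrite the fuse of each exit with the fuse of the matched child. Map the child to the slot to which its exit now leads. For a host edge, this is the other endpoint if the new fuse has length $\infty$, and otherwise the root of that edge's pendant tree at $\varphi(y)$.

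By the girth bound, $\varphi$ is injective and no fuse is overwritten twice. Finally, give the decoy fresh fuses, and exchange the names of $y$ and $\varphi(y)$ wherever $\varphi$ is defined. Call the result $G'$.

Each overwritten fuse receives an independent sample, at a position determined by the earlier samples. So the fuses of $G'$ have the original product distribution. The names are permuted in a way that depends only on the fuses, the decoy and $v$, so they remain uniform and independent of the fuses. Thus $G'$ has the required distribution.

*Step 2: Comparing the runs.* The *region* of $v$ consists of the host slots within host distance $L+1$ of $v$, together with the pendant trees at these slots. Consider a name whose slot in $G$ lies outside both the decoy and the region, or is a living decoy slot of depth less than $L$. By construction, this name has the same neighbors in $G$ and $G'$.

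Call a name *seen* if it is $z$ or has appeared in an earlier probe or answer. The two runs agree unless the run on $G$ does one of the following.

1. *It probes the region of $v$.* This run is independent of $v$, and each slot lies in at most $2Z$ regions. The probability is at most $2qZ/\nu$.
2. *It probes an unseen name whose slot is in the decoy.* Given the fuses and the slots of the seen names, an unseen name is uniform over the remaining slots. There are at least $\nu$ of these, so the probability is at most $qZ/\nu$.
3. *It sees a decoy slot of depth $L$ before event 2 occurs.* Consider a searcher who knows everything except the fuses of the decoy. It can simulate the run until event 2 by testing the children of each probed decoy slot. This takes at most $dq$ tests, so Lemma 5 bounds the probability by $dq\,2^{-\sqrt L/5}$. ∎

### 3.5 Number of MapReduce Phases

Suppose $t\log s\le c\sqrt{\log n}$, where $c=c(C,\delta)>0$ is small enough. Lemma 4(b) gives $q\le4(d+1)2^{3c\sqrt{\log n}}$. Since $L=\Theta(\log n)$, Lemma 7 then shows that $\mathbb E[\mathrm{gap}(S)]\le o(1)$, uniformly over the coins and the announced results.

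We next show that the gap is concentrated. Generate the naming as a product of transpositions $(1\,c_1)(2\,c_2)\cdots(n\,c_n)$, with each $c_i$ uniform in $[i]$. Then $G$ is a function of at most $2n$ independent variables, namely the fuses and the $c_i$.

Changing a fuse changes at most $2Z+1$ edges. Changing one $c_i$ moves at most three names, and so changes at most $6d$ edges. By Lemma 4(a), either change alters the gap by $O(Z(2s)^t/\nu)=n^{-1+\delta/5+o(1)}$. By (B5),
$$\Pr[\mathrm{gap}(S)\ge1/(10C)]\le\exp\big(-n^{1-2\delta/5-o(1)}\big).$$

There are at most $2^B$ sequences of Combine results, and $B\le n^{1-\delta}$. By a union bound and Lemma 6, with probability $1-o(1)$ none of these sequences leads to an output of density at least $d/(5C)$. This holds for every choice of coins. Since $D^*\ge d/5$ with probability $1-o(1)$, we have the following theorem.

**Theorem 3.** *For every $C\ge1$ and $\delta\in(0,1)$, there are constants $d$ and $c>0$ such that the following holds for large $n$. Suppose an algorithm has robust key complexity $s\ge2$ for degree $d$ and Combine size at most $n^{1-\delta}$, and finds a $C$-approximate densest subgraph on graphs of maximum degree at most $d$. Then it uses at least $c\sqrt{\log n}/\log s$ phases.*

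The proof never uses how the Combine results are computed. The theorem therefore holds even if they are chosen by a helper who sees the whole graph and the coins.

## A MapReduce Model and Complexity Measures

A graph is given by its edges, so it has no isolated vertices, and the empty graph has $D^*=0$. For each edge $uv$, the input contains the key-value pairs $\langle u,v\rangle$ and $\langle v,u\rangle$. All keys know $n$, the problem parameters, and a shared random string.

In each phase, pairs are grouped by key. Every key that receives a pair emits new pairs, as an arbitrary function of its identity, the phase, the multiset it received, the coins, and the earlier Combine results. A map step is a special case of such a phase, so the phase count differs from that of [3] by at most a factor of two.

Keys and values may be finite strings of any length. Our key complexity counts only pairs, so it is at most the measure used in [3]. In an edge-routed algorithm, the edge keys of [3] can be simulated by the endpoint with the smaller name. By bundling pairs, an edge-routed algorithm has robust key complexity $d+1$ for degree $d$.

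**Combine.** Each phase $\tau$ has a finite commutative monoid $\mathcal M_\tau$. Any commutative and associative operation on a finite set gives such a monoid once an identity is adjoined. Every key that receives a pair contributes an element, and the aggregate is announced to all keys. The Combine size is $B=\sum_\tau\log_2|\mathcal M_\tau|$.

**Output.** To output a set, the key $z\in[n]$ declares in the last phase whether $z$ belongs to it. An estimate or a decision is a function of the Combine results and the coins.

## B Known Results Used in the Proofs

**(B1)** [7] For all $k,g\ge3$, there is a $k$-regular graph of girth at least $g$ with at most $4k^g$ vertices.

**(B2)** [20] Suppose $f:\{0,1\}^r\to\{0,1\}$ has degree at most $k$ as a real polynomial, and $f(e_i)\ne f(0)$ for every unit vector $e_i$. Then $r\le2k^2$.

**(B3)** [13] Let $d-1$ be a prime congruent to 1 modulo 4. There are $d$-regular graphs on $\nu$ vertices with second largest eigenvalue at most $2\sqrt{d-1}$ and girth at least $\frac23\log_{d-1}\nu$. The size $\nu$ can be chosen within a constant factor below any sufficiently large target.

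**(B4)** [2] In a $d$-regular graph on $\nu$ vertices with second largest eigenvalue at most $\theta$, where $\theta\ge0$, any $y$ vertices span at most $dy^2/(2\nu)+\theta y/2$ edges.

**(B5)** [15] Let $f$ be a function of $r$ independent variables, and suppose changing one variable changes $f$ by at most $h$. Then $\Pr[f\ge\mathbb Ef+x]\le\exp(-2x^2/(rh^2))$ for all $x>0$.

## C Densest Subgraph in Directed Graphs

The density of a pair $(S,T)$ in a directed graph is $|E(S,T)|/\sqrt{|S||T|}$. We use the earlier hard instances with every edge directed both ways, and describe only what changes.

### C.1 Edge-Routed Algorithms

Let $H$ be the subdivided cubic graph from Theorem 2, so that $\ell\ge16$. Taking $S=T=V(H)$ gives density greater than $2(1+1/(3\ell))$.

Now consider a disjoint union of acyclic subgraphs of $H$. A pair $(S,T)$ induces a forest in its bipartite double cover, and each component is isomorphic to a subtree of $H$. By the Cauchy–Schwarz inequality, it suffices to bound the density of one component.

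Let the component have sides $a\le b$, with $e=a+b-1$ edges and $k$ vertices of degree 3. Then $e\le2a+k$. Connecting these $k$ vertices uses at least $k-1$ whole subdivided edges, so $e\ge\ell(k-1)$. Hence $b-a\le k+1\le e/\ell+2$. For $e\ge2$, this gives
$$4ab=(e+1)^2-(b-a)^2\ge e^2(1-\ell^{-2}).$$
The density is therefore at most $2(1+\ell^{-2})$, a bound that also holds for $e\le1$.

The two densities differ by a factor greater than $1+1/(6\ell)\ge1+\epsilon$. The proof of the first part of Theorem 2 now applies unchanged.

### C.2 Arbitrary Keys

Use the distribution of Section 3.3 with $C'=5C^2$ in place of $C$. With probability $1-o(1)$, the directed optimum is at least $2d/5$.

Let $(S,T)$ be a $C$-approximation, with sizes $a\le b$ in some order and with $e$ arcs. Put $\kappa=2/(5C)$. Then $\kappa d\sqrt{ab}\le e\le da$. This gives $\sqrt{a/b}\ge\kappa$, and hence $e\ge\kappa^2db$.

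The set $S\cup T$ has at most $2b$ vertices and spans at least $e/2$ undirected edges. Its density is at least $\kappa^2d/4=d/(5C')$. Section 3.5 shows that an algorithm with too few phases outputs such a set with probability $o(1)$. This proves the following theorem.

**Theorem 4.** *The first part of Theorem 2, and Theorem 3, hold for the directed densest subgraph problem under the same hypotheses, with degrees measured in the underlying undirected graph.*
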